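\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sbar}{\bar\sigma}

\begin{document}

\title{A structured modified Newton approach for approximate KKT points of nonconvex quadratic programs with $\mathcal O(1/\varepsilon+\log m)$ factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often an interior-point method has to factorize a matrix when the quadratic program may be nonconvex. The feasible region is a polytope with $m$ inequality constraints, an approximate analytic center is given, and the arithmetic is exact. We give a deterministic method that finds a primal-dual feasible point whose complementarity gap is at most $\varepsilon$ times the range of the objective function. The point also satisfies an approximate second-order condition. With $N=1/\varepsilon+\log(2m)$, the method needs $\mathcal O(N)$ factorizations and $\mathcal O(\sqrt m\,N)$ solves and rank-one updates. The classical interior-point bound for this gap is of the order $m/\varepsilon$ iterations, each with a new factorization. Every modified Jacobian is the primal-dual Jacobian at a point with purely imaginary multipliers. It thus has the usual sparsity pattern and is nonsingular whatever the inertia of the Hessian. The constants in the bounds are large, and no claim about practical performance is made.
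\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\tag{IQP}\label{IQP}
\text{minimize}\quad f(x)=\tfrac12x^THx+c^Tx\qquad\text{subject to}\quad Ax\ge b,
\end{equation}
where $A\in\mathbb R^{m\times n}$ and $H\in\mathbb R^{n\times n}$ is symmetric and possibly indefinite. The work in an interior-point method is usually dominated by the factorization of one Jacobian per iteration. Ek and Forsgren \cite{EF} propose to keep a factorization and refresh only a few multiplier-slack pairs at a time. Each refreshed pair is a rank-one change, and the resulting matrix is again a Jacobian. Their convergence theory is local. Their experiments, on convex problems, show that factorizations are saved, often at the price of more iterations, and that short steps may stall the method. It is left open how much can be saved with a global guarantee.

We give such a guarantee for arbitrary $H$. Let $R$ be the range of $f$ over the feasible region, and let the goal be a primal-dual feasible point with complementarity gap at most $\varepsilon$. A running time polynomial in $\log(1/\varepsilon)$ is not expected, since computing a KKT point is CLS-complete \cite{FGHS}. Ye \cite{Ye} showed that the dependence on $R/\varepsilon$ can be made linear up to logarithms. In the analysis of Haeser, Liu and Ye \cite{HLY}, $\mathcal O(R/\mu)$ trust-region subproblems make each complementarity product $\mathcal O(\mu)$. For a gap of $\varepsilon$, this amounts to $\mathcal O(mR/\varepsilon)$ subproblems, each with a new matrix.

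Our main result is Theorem~\ref{thm:main}. For a polytope with a given approximate analytic center, and in exact arithmetic, the goal is reached with
\[
\mathcal O(N)\ \text{factorizations and}\ \mathcal O(\sqrt m\,N)\ \text{solves and rank-one updates},\qquad N=R/\varepsilon+\log(2m).
\]
In the leading term, the number of factorizations falls by a factor $m$ and the number of iterations by a factor $\sqrt m$. The total update rank obeys the same bound as the number of iterations. To our knowledge, no such bounds have been published for nonconvex quadratic programs.

The method uses the structured updates of \cite{EF}, with three changes. The Jacobian is evaluated at imaginary multipliers, which removes the need for inertia control. The right-hand sides are chosen so that most slacks may drift far without causing an update. Finally, two points are maintained: one reduces the barrier function, and the other is an average that carries the multipliers.

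Section~\ref{sec:background} gives the setting and the linear algebra. Section~\ref{sec:approach} contains the method, its convergence analysis and its relation to earlier work. Section~\ref{sec:impl} treats the arithmetic cost, and Section~\ref{sec:conc} concludes. The inner iterations are analyzed in the appendix.

\subsection{Notation}

We write $s(x)=Ax-b$ and $\alpha_+=\max\{\alpha,0\}$, and $e$ is the vector of ones. The product ``$\cdot$'', quotients, maxima, minima and scalar functions act on vectors componentwise. Norms are Euclidean, and $\ii$ is the imaginary unit. The letter $C$ denotes positive absolute constants, which may differ between occurrences. Constants hidden by $\mathcal O$ are also absolute. All computations are exact, including square roots and logarithms.

\section{Background}\label{sec:background}

\begin{assumption}[Starting point]\label{ass}
The matrix $A$ has full column rank. Vectors $x^c$ and $\lambda^c$ are given such that $s(x^c)>0$, $A^T\lambda^c=0$ and $\frac12e\le\lambda^c\cdot s(x^c)\le\frac32e$.
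\end{assumption}

The assumption says that $x^c$ is an approximate analytic center, as is also required in \cite{HLY}. For a box, the midpoint will do. In general, finding $x^c$ is a problem that does not involve $f$, and its cost is not counted here. Every feasible $x$ satisfies $(\lambda^c)^Ts(x)=(\lambda^c)^Ts(x^c)$, so that
\begin{equation}\label{eq:center}
\sum_{i=1}^m\frac{s_i(x)}{s_i(x^c)}\le3m,\qquad\text{and hence}\qquad\frac1m\sum_{i=1}^m\log\frac{s_i(x)}{s_i(x^c)}\le\log3 .
\end{equation}
The feasible region is therefore bounded, and $R=\max f-\min f$ over it is finite. For $\mu>0$, the barrier function
\[
\phi_\mu(x)=f(x)-\mu\sum_{i=1}^m\log s_i(x)
\]
is bounded from below.

\begin{definition}[$\varepsilon$-KKT point]
A pair $(w,\lambda)$ is an $\varepsilon$-KKT point if, with $S=\diag(s(w))$,
\[
Hw+c=A^T\lambda,\quad s(w)>0,\quad\lambda>0,\quad\lambda^Ts(w)\le\varepsilon,\quad H+\varepsilon A^TS^{-2}A\succ0 .
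\]
\end{definition}

Such a point satisfies $\nabla f(w)^T(w-x)\le\varepsilon$ for all feasible $x$. As $\varepsilon\to0$, every limit point of $w$ is a KKT point at which $H$ is positive semidefinite on the nullspace of the active constraints.

The primal-dual Jacobian at $\bar z=(\bar x,\bar\lambda,\bar s)$ is
\[
F'(\bar z)=\begin{pmatrix}H&-A^T&0\\A&0&-I\\0&\diag(\bar s)&\diag(\bar\lambda)\end{pmatrix},
\]
and its condensed form is $H+A^T\diag(\bar\lambda/\bar s)A$. For a real vector $\sbar>0$, we take $\bar s=\sbar$ and $\bar\lambda=-\ii e/\sbar$. With $B=\diag(\sbar)^{-1}A$, the condensed matrix is then $-\ii M$, where
\[
M=B^TB+\ii H .
\]
A change in one component of $\sbar$ is an update of one pair $(\bar\lambda_i,\bar s_i)$ in the sense of \cite{EF}.

\begin{lemma}\label{lem:solve}
The matrix $M$ and all its principal submatrices are nonsingular. For real $h$, write $M^{-1}h=d-\ii y$ with $d$ and $y$ real, and put $\mathcal S(h)=(d,y)$. Then
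\begin{equation}\label{eq:solve}
B^TBd+Hy=h,\qquad Hd=B^TBy .
\end{equation}
If $h=B^Tg$, then $\|(Bd,By)\|\le\|g\|$.
\end{lemma}

\begin{proof}
The Hermitian part of $M$ is $B^TB\succ0$, which gives nonsingularity. The real and imaginary parts of $M(d-\ii y)=h$ are \eqref{eq:solve}. They imply $\|Bd\|^2+\|By\|^2=h^Td$, which equals $g^TBd$ if $h=B^Tg$.
\end{proof}

\begin{lemma}\label{lem:update}
Suppose that $M$ differs from a factorized matrix $M_0$ by $\mathcal O(\sqrt m)$ pair updates. Then a further update, or a solve with $M$, requires $\mathcal O(1)$ solves with $M_0$, $\mathcal O(1)$ products with $A$ and $A^T$, and $\mathcal O(m)$ other operations.
\end{lemma}

\begin{proof}
Let the columns of $U$ be the transposed rows of $A$ used in the updates. Store a symmetric matrix $Z$, with $\mathcal O(m)$ entries, such that $M^{-1}=M_0^{-1}-M_0^{-1}UZU^TM_0^{-1}$. This gives the cost of a solve. For an update $M+\alpha gg^T$, we have $M^{-1}g=M_0^{-1}(U\ \,g)z$ with $z=(-ZU^TM_0^{-1}g,\,1)$. By the Sherman--Morrison formula, we append $g$ to $U$, border $Z$ with zeros and add $\alpha zz^T/(1+\alpha g^TM^{-1}g)$. The denominator is nonzero by Lemma~\ref{lem:solve}.
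\end{proof}

\section{A structured modified Newton approach}\label{sec:approach}

The method consists of \emph{sweeps} of modified Newton iterations with $\mu$ fixed. Each sweep is followed by a comparison of at most nine points. We fix
\[
\theta=10^{-2},\quad\eta=10^{-5},\quad\beta=10^{-6},\quad\zeta=1/2500,\quad T=\max\{4,\sqrt m\}.
\]

\subsection{One sweep}

A sweep starts from any $x^0$ with $s(x^0)>0$. For its duration, we scale the constraints, and we scale $f$ and $\mu$ by a common factor, so that
\begin{equation}\label{eq:normal}
s(x^0)=4e\qquad\text{and}\qquad\beta\mu T=1 .
\end{equation}
For $p>0$, let
\[
\sigma(p)=(p-1)_++\frac{\min\{p,1\}^2}{\sqrt T},\qquad\psi(p)=\int_p^\infty\frac{d\alpha}{\sigma(\alpha)^2}.
\]
The function $\sigma$ is increasing and has Lipschitz constant one. Hence $\sigma(p)\le p$ and $\psi(p)\ge1/\sigma(p)$. Explicitly, $\psi(p)=1/\sigma(p)$ for $p\ge1$, and $\psi(p)=\sqrt T+T(p^{-3}-1)/3$ for $p\le1$.

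The slack is split as $s(x)\approx p+r$, where $r$ never decreases. The accumulated multiplier has a corresponding reserve $q$, and $(p,q)$ is kept near the curve $q=\psi(p)$. The matrix uses the slope of this curve at a lagged point $\bar p$. If $p_i$ falls below $\bar p_i$, a force $v_i$ is applied and credited to the multiplier. If $q_i$ falls below $\psi(\bar p_i)$, a drift $u_i$ is applied and credited to $r_i$. Slacks and multipliers can thus grow while $(p_i,q_i)$, and with it the matrix, stays put. An update is made only when $u_i$ or $v_i$ has become large.

\begin{algo}[Sweep]\label{alg:sweep}
Set $x=x^0$, $p=\bar p=\hat p=r=2e$, $q=\psi(p)$, $t=\chi=0$, $w^\Sigma=0$ and $\lambda^\Sigma=0$. Repeat the following while $\chi<T$.
\begin{enumerate}
\item Let $\sbar=\sigma(\bar p)$, which defines $B$ and $\mathcal S$, and let
\begin{gather*}
u=\sbar\cdot(\psi(\bar p)-q)_+,\qquad v=(\bar p-p)_+/\sbar,\qquad\omega=\sbar\cdot(\psi(p)-q),\\
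a=\frac{\theta^2T}{(T+t)^2}\min\{e/\sbar,\sqrt T e\},\qquad j=\zeta\mu e/r .
\end{gather*}
\item Compute $(d,y)=\mathcal S\big(B^T(u+v-a)+A^Tj-\nabla f(x)\big)$.
\item Let $\tau$ be the largest number in $(0,\frac1{10}]$ such that $\tau\|(Bd-u+a,\,By)\|\le\eta$.
\item Compute $(d',y')=\mathcal S\big(B^T\omega-\frac12\tau^2Hd\big)$, and let
\begin{gather*}
\Delta x=\tau d+d',\qquad\Delta y=\tau y+y',\qquad\xi=\Delta y-\tfrac12\tau d',\\
\delta_p=B\Delta x-\tau(u-a),\qquad\delta_q=\omega-\delta_p,\qquad\ell=\theta(p+\sbar\cdot\delta_p-\hat p)_+ .
\end{gather*}
\item Add $\tau(x+\frac12\Delta x)+\xi$ to $w^\Sigma$, and add $(\tau v+\delta_q)/\sbar+\tau j$ to $\lambda^\Sigma$.
\item Set, in this order,
\begin{gather*}
x\gets x+\Delta x,\quad p\gets p+\sbar\cdot\delta_p-\ell,\quad\hat p\gets\max\{\hat p,p\},\quad q\gets q+\delta_q/\sbar,\\
r\gets r+\tau\sbar\cdot u+\ell,\quad t\gets t+\tau,\quad\chi\gets\chi+\tau-400\|B\xi\| .
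\end{gather*}
\item For each $i$ with $|\sigma(p_i)-\sbar_i|>\theta\sbar_i$, set $\bar p_i\gets p_i$. This is one \emph{update}.
\end{enumerate}
Return $x^e=x$, $\hat w=w^\Sigma/t$ and $\hat\lambda=\lambda^\Sigma/t$, in the original scaling.
\end{algo}

The inward drift $a$ makes large multipliers reduce $f$. The force $j$ supplies the positive multipliers needed by the next sweep. The transfer $\ell$ prevents a slack from falling far below its earlier values. The stopping rule makes $\hat w$ feasible.

\begin{proposition}\label{prop:sweep}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:sweep} is well defined and terminates. Let $s^0=s(x^0)$, $s^e=s(x^e)$ and
\[
\rho_0=1+\frac{(\phi_\mu(x^0)-\phi_\mu(x^e))_+}{m\mu}.
\]
\begin{enumerate}
\item[(a)] There are at most $C\rho_0T$ iterations and updates, and $\phi_\mu(x^e)\le\phi_\mu(x^0)+Cm\mu$.
\item[(b)] $H\hat w+c=A^T\hat\lambda$, $\ s^0\le4s^e$ and $0<s(\hat w)\le204s^e$.
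\item[(c)] $\hat\lambda\ge\zeta\mu e/(2s^e)-4\beta\mu e/s^0$ and $\hat\lambda^Ts^0\le C\rho_0^3m\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof is given in the appendix.
\end{proof}

\subsection{At a general outer iteration}

The multipliers $\hat\lambda$ may be slightly negative. We repair this by mixing them with the multipliers of the previous sweep.

\begin{definition}[Admissible triple]
A triple $(x,w,\lambda)$ is $\mu$-admissible if
\[
Hw+c=A^T\lambda,\qquad0<s(w)\le1000s(x),\qquad\lambda\cdot s(x)\ge\tfrac15\zeta\mu e .
\]
\end{definition}

Let $K\ge1$ be an absolute constant, to be fixed in the proof of Theorem~\ref{thm:main}. The constants $C$ do not depend on $K$.

\begin{algo}[Outer iteration]\label{alg:outer}
Let $(x,w,\lambda)$ be $\mu$-admissible.
\begin{enumerate}
\item Run a sweep from $x^0=x$, and let $(w^+,\lambda^+)=\frac1{16}(w,\lambda)+\frac{15}{16}(\hat w,\hat\lambda)$.
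\item With $\delta=10^{-3}$, let $d_1=x-x^e$, $d_2=w^+-x^e$ and $d_3=d_1+\delta d_2$.
\item With $S_e=\diag(s^e)$, attempt a Cholesky factorization of $H+K^2m\mu A^TS_e^{-2}A$. If it succeeds, let $d_4=0$. Otherwise, use the first nonpositive pivot to find $d_4$ with $\|S_e^{-1}Ad_4\|=1$ and $d_4^THd_4\le-K^2m\mu$.
\item Let $x^+$ minimize $\phi_\mu$ among $x^e$ and $x^e\pm\delta d_l$, $l=1,\dots,4$. Let
\[
\rho=1+(\phi_\mu(x)-\phi_\mu(x^+))_+/(m\mu).
\]
\end{enumerate}
\end{algo}

Proposition~\ref{prop:sweep} bounds the multipliers against the old slack, whereas the new slack may be much larger. The next result shows that the trial points close this gap without any convexity.

\begin{proposition}\label{prop:outer}
Under Assumption~\ref{ass}, the triple $(x^+,w^+,\lambda^+)$ is $\mu$-admissible, $s(w^+)\le454s^e$, and
\begin{equation}\label{eq:recursion}
(\lambda^+)^Ts(x^+)\le\tfrac18\lambda^Ts(x)+C\rho^3m\mu,\qquad
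\rho_0\le\rho\le C+\frac{\phi_\mu(x)-\phi_\mu(x^+)}{m\mu}.
\end{equation}
If the Cholesky factorization fails, then $K^2\le C\rho$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:sweep}(b) gives $0<s(w^+)\le\frac{1000}{16}s^0+204s^e\le454s^e$. Hence $|Ad_l|\le454s^e$ for all $l$, and every trial point has its slack between $\frac12s^e$ and $\frac32s^e$. In particular, $s(w^+)\le1000s(x^+)$. Since $4\beta\le\zeta/80$, part (c) gives $\lambda^+\ge\frac{15}{32}\zeta\mu e/s^e$. Thus $\lambda^+\cdot s(x^+)\ge\frac{15}{64}\zeta\mu e$, and the triple is admissible. The bounds on $\rho$ follow from $\phi_\mu(x^+)\le\phi_\mu(x^e)$ and part (a).

Let $\Pi=\rho m\mu$ and $g=\nabla f(x^e)$. Part (a) gives $\phi_\mu(x^e)-\phi_\mu(x^+)\le C\Pi$. The barrier terms at $x^e$ and at a trial point differ by at most $m\mu$. Therefore $f(x^e\pm\delta d_l)\ge f(x^e)-C\Pi$, which gives
\begin{equation}\label{eq:trial}
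|g^Td_l|\le\tfrac12\delta\,d_l^THd_l+C\Pi,\qquad l=1,\dots,4 .
\end{equation}
In particular, $d_l^THd_l\ge-C\Pi$. For $l=4$, this is the last claim of the proposition.

From $s^0\le4s^e$ we get
\[
g^Td_1+\tfrac12d_1^THd_1=f(x)-f(x^e)\le\Pi+m\mu\log4 .
\]
Together with \eqref{eq:trial}, this yields $d_1^THd_1\le C\Pi$ and $|g^Td_1|\le C\Pi$. Let $\Gamma=(\lambda^+)^Ts^e$. As $g+Hd_2=A^T\lambda^+$ and $\lambda^+>0$,
\[
g^Td_2+d_2^THd_2=(\lambda^+)^T(s(w^+)-s^e)\le454\Gamma .
\]
Hence \eqref{eq:trial} gives $d_2^THd_2\le500\Gamma+C\Pi$. Expansion of $d_3^THd_3\ge-C\Pi$ now gives
\[
-d_2^THd_1\le\tfrac12\delta\,d_2^THd_2+C\Pi\le\tfrac14\Gamma+C\Pi .
\]
It follows that
\[
\Gamma=(\lambda^+)^Ts^0-(g+Hd_2)^Td_1\le(\lambda^+)^Ts^0+\tfrac14\Gamma+C\Pi .
\]
Thus $(\lambda^+)^Ts(x^+)\le\frac32\Gamma\le2(\lambda^+)^Ts^0+C\Pi$. By part (c), $(\lambda^+)^Ts^0\le\frac1{16}\lambda^Ts(x)+C\rho^3m\mu$, which completes the proof.
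\end{proof}

\subsection{Convergence}

\begin{algo}[Interior-point method]\label{alg:ipm}
Let $\varepsilon>0$ and $S_c=\diag(s(x^c))$. Set
\begin{gather*}
\lambda'=S_c^{-2}A(A^TS_c^{-2}A)^{-1}\nabla f(x^c),\qquad\mu=\max\{\|S_c\lambda'\|,\varepsilon/m\},\\
(x,w,\lambda)=(x^c,x^c,\lambda'+4\mu\lambda^c).
\end{gather*}
Repeatedly replace the triple by the output of Algorithm~\ref{alg:outer}. Call an outer iteration \emph{successful} if $\rho\le K$ and $(\lambda^+)^Ts(x^+)\le K^3m\mu$. After a successful iteration, return $(w^+,\lambda^+)$ if $10^6K^3m\mu\le\varepsilon$, and otherwise halve $\mu$. The matrix $M$ is factorized at the start of each sweep and after every $\lceil T\rceil$ updates.
\end{algo}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ for which the following holds. Let Assumption~\ref{ass} hold, let $H$ be any symmetric matrix, and let $N=R/\varepsilon+\log(2m)$. In exact arithmetic, Algorithm~\ref{alg:ipm} returns an $\varepsilon$-KKT point of \eqref{IQP} after
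\begin{itemize}
\item $\mathcal O(N)$ factorizations of matrices $H+A^TDA$, with $D$ diagonal and real or imaginary, and one of $A^TS_c^{-2}A$;
\item $\mathcal O(\sqrt m\,N)$ iterations, rank-one updates, solves with the factors, and products with $A$, $A^T$ and $H$;
\item $\mathcal O(m^{3/2}N)$ other operations.
\end{itemize}
\end{theorem}

\begin{proof}
Initially $\mu e\le\lambda\cdot s(x)\le7\mu e$, so the triple is admissible. Admissibility is preserved by Proposition~\ref{prop:outer} and by the halving of $\mu$.

Consider the first $J$ outer iterations for one value of $\mu$. Let $\rho_1,\dots,\rho_J$ be their values of $\rho$, let $P=\sum_{k=1}^J\rho_k$, and let $Q\,m\mu$ be their total decrease of $\phi_\mu$, which may be negative. Let $\gamma_k=(\lambda^Ts(x)/(m\mu))^{1/3}$ after $k$ of them. Then $\gamma_0\le2K$, and \eqref{eq:recursion} gives
\[
\gamma_k\le\tfrac12\gamma_{k-1}+C\rho_k,\qquad\sum_{k=1}^J\gamma_k\le2K+CP,\qquad P\le CJ+Q .
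\]
The first $J-1$ iterations are unsuccessful, so each has $\gamma_k+\rho_k>K$. Hence $J\le3+CP/K$, and $P\le C+CP/K+Q$. We fix $K$ so large that the coefficient of $P$ on the right is at most $\frac12$, and so that $K^2\le C\rho$ in Proposition~\ref{prop:outer} implies $\rho>K$. Then
\begin{equation}\label{eq:level}
J\le P\le C+2Q .
\end{equation}
Since $\phi_\mu$ is bounded from below, every value of $\mu$ ends with a successful iteration.

Let $\mu_1>\dots>\mu_L$ be the values used, and let $x$ move from $x^{(l-1)}$ to $x^{(l)}$ while $\mu=\mu_l$. When \eqref{eq:level} is summed over $l$, the barrier terms telescope. By \eqref{eq:center}, the sum of $\rho$ over all outer iterations is at most
\begin{equation}\label{eq:total}
CL+2\log3+2\sum_{l=1}^L\frac{f(x^{(l-1)})-f(x^{(l)})}{m\mu_l}.
\end{equation}
We have $m\mu_L>\varepsilon/(2\cdot10^6K^3)$, so the last term is at most $\mathcal O(R/\varepsilon)$. Moreover,
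\[
\|S_c\lambda'\|=\max\{\nabla f(x^c)^Td:\|S_c^{-1}Ad\|\le1\}\le R/2,
\]
since $x^c\pm d$ is feasible for such $d$ and $f(x^c+d)-f(x^c-d)=2\nabla f(x^c)^Td$. Thus $L=\mathcal O(\log(2+mR/\varepsilon))$, and \eqref{eq:total} is $\mathcal O(N)$.

By Proposition~\ref{prop:sweep}(a), an outer iteration has $\mathcal O(\rho\sqrt m)$ inner iterations and updates, and hence $\mathcal O(\rho)$ factorizations. The stated counts follow from Lemma~\ref{lem:update}.

At termination, $(\lambda^+)^Ts(w^+)\le1000K^3m\mu\le\varepsilon$. The last Cholesky factorization succeeded, because $\rho\le K$. Since $s(w^+)\le454s^e$ and $454^2K^2m\mu\le\varepsilon$, the second-order condition holds as well.
\end{proof}

The same algorithm benefits from convexity when it is present.

\begin{corollary}
If $H\succeq0$, then Theorem~\ref{thm:main} holds with $N=\log(2+mR/\varepsilon)$.
\end{corollary}

\begin{proof}
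By convexity, $f(w)-\min f\le\lambda^Ts(w)$ for every admissible triple. Initially this gives $f(x)-\min f\le7m\mu_1$. After a successful iteration, it gives $f(w^+)-\min f=\mathcal O(m\mu)$. By \eqref{eq:trial} with $l=2$, we have $f(x^e)\le f(w^+)+CKm\mu$. Also, $f(x^+)\le f(x^e)+m\mu$. Every term of the sum in \eqref{eq:total} is thus bounded from above by a constant.
\end{proof}

\subsection{Relation to previous work}

Refreshing a scaling component only after it has changed by a constant factor is Karmarkar's partial updating \cite{Kar}. It is used for linear programs in \cite{Gon} and for convex quadratic programs in \cite{MA,WB}. The analysis of partial updating allows of the order $m$ rank-one updates for each halving of $\mu$. Quasi-Newton updates of the Jacobian are studied by Gondzio and Sobral \cite{GS1}. Their bounds for linear programming \cite{GS2} use a new factorization in every second iteration. For linear programming, the recent work \cite{LP26} attains a logarithmic number of outer iterations by recentering through a nonlinear fixed-point equation. All of these results concern convex problems.

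For indefinite $H$, the closest results are \cite{Ye,HLY}. The method of \cite{HLY}, run with $\mu=\varepsilon/m$, bounds each complementarity product and has a second-order tolerance of order $\varepsilon/m$. We bound the sum of the products, and our second-order tolerance is $\varepsilon$. The comparison in the introduction refers to the sum. The Frank--Wolfe method reaches the same first-order accuracy with $\mathcal O((R/\varepsilon)^2)$ linear programs \cite{LJ}.

Two further ingredients are borrowed. The inner iteration, and the averaging of its iterates, are modeled on Douglas--Rachford splitting \cite{LM}. The real form \eqref{eq:solve} of our system is symmetric quasidefinite in the sense of Vanderbei \cite{Van}. Here its purpose is to replace the term $\Delta x^TH\Delta x$, whose sign is unknown, by $\Delta y^TH\Delta x=\|B\Delta y\|^2$ in Lemma~\ref{lem:energy}.

\section{Implementation}\label{sec:impl}

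By Lemma~\ref{lem:solve}, $M$ can be factorized in any symmetric pivot order. One ordering and one symbolic factorization therefore serve the entire run. Let $W_F$ be the cost of forming and factorizing a matrix. Let $W_S\ge m$ be the cost of one solve together with products with $A$, $A^T$ and $H$. Theorem~\ref{thm:main} gives the total cost
\[
\mathcal O\big((W_F+\sqrt m\,W_S)N\big).
\]

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, an $\varepsilon$-KKT point can be computed in
\begin{enumerate}
\item[(a)] $\mathcal O(n^{5/2}N)$ operations if $m=\mathcal O(n)$;
\item[(b)] $\mathcal O(n^{3/2}\log(2n)\,N)$ operations if the feasible region is a box and the graph of $H$ is planar.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $W_S=\mathcal O(n^2)$, and block elimination with fast matrix multiplication \cite{BH,CW} gives $W_F=\mathcal O(n^{2.38})$. In (b), the matrices are $H$ plus a diagonal, and nested dissection \cite{LRT} gives $W_F=\mathcal O(n^{3/2})$ and $W_S=\mathcal O(n\log(2n))$.
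\end{proof}

\section{Conclusion}\label{sec:conc}

Structured updates of the Jacobian admit a global complexity bound for nonconvex quadratic programs over a polytope with a known approximate center. The number of factorizations depends on the size of the problem only through an additive logarithm, and the number of iterations grows as $\sqrt m$ times the same bound.

The result concerns the right-hand sides and the update rule of Algorithm~\ref{alg:sweep}. It does not establish global convergence of the method of \cite{EF}, and it bounds the total update rank rather than the rank in each iteration. The constants were chosen to make the proofs easy to verify. The behavior in finite precision and with practical step sizes remains to be studied.

\appendix
\section{Appendix}

We prove Proposition~\ref{prop:sweep}. Its statements are invariant under the scalings that give \eqref{eq:normal}, so we assume \eqref{eq:normal}. Since $m\le T^2\le16m$, the quantities $m\mu$ and $T$ then agree up to absolute factors. A superscript $+$ denotes a value after step~6 of Algorithm~\ref{alg:sweep}. An iteration is \emph{full} if $\tau=1/10$, and \emph{short} otherwise. Let $\nu=\|(\delta_p,B\Delta y)\|$.

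The two solves and \eqref{eq:solve} give $H\Delta x=B^TB\Delta y$ and
\begin{equation}\label{eq:force}
B^T(\tau v+\delta_q)+\tau A^Tj=\tau\nabla f(x+\tfrac12\tau d)+H\Delta y=\tau\nabla f(x+\tfrac12\Delta x)+H\xi .
\end{equation}
We also use the following bound, where the sum is over the iterations:
\begin{equation}\label{eq:time}
\sum\frac{\tau T}{(T+t)^2}\le1.1\sum\Big(\frac T{T+t}-\frac T{T+t+\tau}\Big)\le1.1 .
\end{equation}

\begin{lemma}\label{lem:inv}
Before and after every iteration,
\begin{gather}
p>0,\qquad|\sigma(p)-\sbar|\le\theta\sbar,\qquad\|\omega\|\le\eta/10,\label{eq:inv1}\\
r\ge2e,\qquad\sbar\le100r,\qquad r/2\le s(x)\le101r .\label{eq:inv2}
\end{gather}
In every iteration, $\|Bd'\|\le0.2\eta$, $\nu\le1.2\eta$, $\|\delta_q\|\le1.3\eta$, $\|B\xi\|\le1.3\eta$, $|\sigma(p^+)-\sbar|\le2\theta\sbar$ and $r\le r^+\le22r$. In a short iteration, $\nu\ge0.8\eta$.
\end{lemma}

\begin{proof}
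Initially $\omega=0$, and \eqref{eq:inv1} holds. Assume that it holds before an iteration. The second right-hand side equals $B^T(\omega-\frac12\tau^2By)$, so Lemma~\ref{lem:solve} gives $\|(Bd',By')\|\le\eta/10+\eta/20$. Since
\[
(\delta_p,B\Delta y)=\tau(Bd-u+a,By)+(Bd',By'),
\]
the bounds on $\nu$, $\delta_q$ and $\xi$ follow from the choice of $\tau$.

As $p\le\hat p$, we have $p_i^+-p_i=(1-\theta_i)\sbar_i(\delta_p)_i$ for some $\theta_i\in[0,\theta]$. Also, $\sbar\le p/(1-\theta)$. Hence $p^+>0$, and $|\sigma-\sbar_i|\le2\theta\sbar_i$ between $p_i$ and $p_i^+$. Since $q^+=\psi(p)-\delta_p/\sbar$, the mean-value theorem gives, for an intermediate point $\tilde p_i$,
\[
\sbar_i|\psi(p_i^+)-q_i^+|=\Big|1-(1-\theta_i)\frac{\sbar_i^2}{\sigma(\tilde p_i)^2}\Big|\,|(\delta_p)_i|\le5\theta|(\delta_p)_i| .
\]
An update multiplies $\sbar_i$ by at most $1+2\theta$. Both before and after step~7, the new $\omega$ therefore has norm at most $6\theta\nu\le\eta/10$. This proves \eqref{eq:inv1}.

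The increase of $r$ is at least $\ell\ge\theta(\hat p^+-\hat p)$. Thus $r\ge2e$ and $\sbar\le\bar p\le\hat p\le100r$. By the definition of $\delta_p$,
\[
A\Delta x=(p^+-p)+(r^+-r)-\tau\sbar\cdot a .
\]
By \eqref{eq:time}, the terms $\tau\sbar\cdot a$ sum to at most $e$. Hence $p+r-e\le s(x)\le p+r$, which gives \eqref{eq:inv2}. Finally, $\sigma$ is increasing, so $\sbar\cdot u\le(p-\bar p)_++\sbar\cdot|\omega|\le2\hat p$. Therefore $r^+-r\le0.21\hat p\le21r$.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $E=\frac12(\|u\|^2+\|v\|^2)$. Every iteration satisfies
\begin{equation}\label{eq:energy}
f(x^+)-f(x)-j^TA\Delta x+E^+-E\le-\tau v^Ta+5\tau\|a\|^2+
\begin{cases}3\eta^2&\text{if full},\\-2\eta^2&\text{if short}.\end{cases}
\end{equation}
An update of index $i$ in step~7 reduces $E$ by at least $\frac13\max\{\theta^2,(v_i^+)^2\}$.
\end{lemma}

\begin{proof}
Since $f$ is quadratic,
\[
f(x^+)-f(x)=\nabla f(x+\tfrac12\tau d)^T\Delta x+\tfrac12(d')^TH\Delta x .
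\]
Insert \eqref{eq:force}, $B\Delta x=\tau(u-a)+\delta_p$ and $H\Delta x=B^TB\Delta y$. This gives
\begin{align*}
f(x^+)-f(x)-j^TA\Delta x={}&\tau v^T(u-a)+v^T\delta_p+(u-a)^T\delta_q\\
&+\frac{\delta_q^T\delta_p-\|B\Delta y\|^2}\tau+\tfrac12(Bd')^TB\Delta y .
\end{align*}
The transfer $\ell$ does not affect $v^+$, since $\ell_i>0$ implies $p_i^+\ge\hat p_i\ge\bar p_i$. The derivative of $\frac12\alpha_+^2$ has Lipschitz constant one, so
\[
E^+-E\le-v^T\delta_p-u^T\delta_q+\tfrac12\|\delta_p\|^2+\tfrac12\|\delta_q\|^2 .
\]
We add the two relations and estimate the remaining terms by Lemma~\ref{lem:inv}. If $u_iv_i>0$, then $\omega_i\ge u_i+v_i$, and hence $u^Tv\le\|\omega\|^2$. It follows that
\[
\tau u^Tv+\tfrac12(Bd')^TB\Delta y+\tfrac12\|\delta_p\|^2+\tfrac12\|\delta_q\|^2\le1.7\eta^2 .
\]
Next, $|a^T\delta_q|\le1.3\eta\|a\|\le\eta^2/(10\tau)+5\tau\|a\|^2$. Finally,
\[
\delta_q^T\delta_p-\|B\Delta y\|^2=\omega^T\delta_p-\nu^2\le\nu(\eta/10-\nu).
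\]
This is always at most $\eta^2/400$, and it is at most $-0.56\eta^2$ in a short iteration. These estimates give \eqref{eq:energy}.

At an update, $|p_i^+-\bar p_i|\ge\theta\sbar_i$, because $\sigma$ has Lipschitz constant one. If $p_i^+<\bar p_i$, then $v_i^+\ge\theta$. Otherwise, $u_i^+\ge\theta/(1+2\theta)^2-\eta/10\ge0.9\theta$. After the update, $v_i=0$ and $u_i\le\eta/10$. The last claim follows.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:sweep}}

\emph{Termination and part (a).} Consider the first $k$ iterations. Let $n_f$ of them be full and $n_s$ short. Let them contain $n_u$ updates, which reduce $E$ by a total of $E_u\ge\theta^2n_u/3$.

We first sum the terms $j^TA\Delta x$. For one component, with superscripts counting iterations, summation by parts and Lemma~\ref{lem:inv} give
\begin{align*}
\sum_{l<k}\frac{s^{l+1}-s^l}{r^l}&\le\frac{s^k}{r^k}+\sum_{l<k}\frac{s^{l+1}}{r^{l+1}}\Big(\frac{r^{l+1}}{r^l}-1\Big)\\
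&\le2222\Big(1+\log\frac{r^k}2\Big)\le\frac1\zeta\Big(3+\log\frac{s^k}{s^0}\Big).
\end{align*}
Here we used $\alpha-1\le22\log\alpha$ for $1\le\alpha\le22$, and $r^k/2\le s^k=4s^k/s^0$. Consequently,
\[
f(x^0)-f(x^k)+\sum j^TA\Delta x\le V,\qquad V=\phi_\mu(x^0)-\phi_\mu(x^k)+3m\mu .
\]
An index that has not been updated has $\sbar_i\ge1$. By \eqref{eq:time},
\[
5\sum\tau\|a\|^2\le\frac{5.5\,\theta^4}T(m+Tn_u)\le T+\tfrac12E_u .
\]
Initially $E=0$. Summation of \eqref{eq:energy} therefore gives
\begin{equation}\label{eq:sum}
\sum\tau v^Ta+\tfrac12E_u+2\eta^2n_s\le V+T+3\eta^2n_f .
\end{equation}
On the other hand, the stopping rule and $400\|B\xi\|\le0.0052$ give
\[
0.1n_f-0.0052(n_f+n_s)\le\chi\le T+0.1 .
\]
By \eqref{eq:sum}, $n_s\le1.5n_f+C(V_++T)$. The two inequalities imply $n_f\le C(V_++T)$. By \eqref{eq:sum} again,
\begin{equation}\label{eq:counts}
n_f+n_s+n_u+E_u+\sum\tau v^Ta\le C(V_++T).
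\end{equation}
As $\phi_\mu$ is bounded from below, the sweep terminates. At termination, the right-hand side of \eqref{eq:counts} is at most $C\rho_0T$. If $\phi_\mu(x^e)>\phi_\mu(x^0)$, then $\rho_0=1$, and \eqref{eq:sum} gives $V\ge-CT$. This proves (a).

\smallskip
\emph{Part (b).} From now on, $t$ denotes its final value, so that $T\le t\le C\rho_0T$. Summation of \eqref{eq:force} gives $A^T\lambda^\Sigma=Hw^\Sigma+tc$. By \eqref{eq:inv2}, $s^e\ge e=s^0/4$.

The vector $t\,s(\hat w)$ is the sum of the terms $\tau s(x+\frac12\Delta x)+A\xi$, and $|A\xi|\le100\|B\xi\|r$. With $\Delta\chi=\tau-400\|B\xi\|$, each term is at least
\[
\big(\tfrac12\tau-100\|B\xi\|\big)r=\tfrac14(\tau+\Delta\chi)r .
\]
The sweep stops the first time that $\chi\ge T$. Hence the sum of $\Delta\chi$ over any final segment of the iterations is positive. Since $r$ is positive and nondecreasing, summation by parts gives $\sum\Delta\chi\,r\ge0$. Thus $s(\hat w)>0$.

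For the upper bound, $\chi>0$ gives $\sum\|B\xi\|\le t/400$. With $r^e$ the final value of $r$, we obtain $s(\hat w)\le102r^e\le204s^e$.

\smallskip
\emph{Part (c).} Let $p^e$ and $q^e$ be the final values of $p$ and $q$. Then
\begin{equation}\label{eq:lambda}
t\hat\lambda=\sum\tau v/\sbar+\sum\tau j+q^e-\psi(2)e .
\end{equation}
By \eqref{eq:inv1} and $\psi\ge1/\sigma$, we have $0<q^e\le2\psi(p^e)$. Moreover, $j\ge\zeta\mu e/(2s^e)$ and $\psi(2)/t\le1/T=\beta\mu$. Since $s^0=4e$, this gives the lower bound on $\hat\lambda$.

For the upper bound, we first show that, throughout the sweep,
\begin{equation}\label{eq:cap}
1/\sbar_i\le C\rho_0\sqrt T .
\end{equation}
An update reduces $\sbar_i$ by at most the factor $1-2\theta$. It therefore suffices to verify \eqref{eq:cap} just before an update that reduces $\sbar_i$. If $\bar p_i>1$, then $1/\sbar_i<\sqrt T$. If $\bar p_i\le1$, then $\sigma(p_i^+)<(1-\theta)\sbar_i$ implies $p_i^+<(1-\theta/2)\bar p_i$, so that
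\[
(v_i^+)^2\ge\frac{\theta^2\bar p_i^2}{4\sbar_i^2}=\frac{\theta^2\sqrt T}{4\sbar_i}.
\]
By Lemma~\ref{lem:energy} and \eqref{eq:counts}, $(v_i^+)^2\le3E_u\le C\rho_0T$. This proves \eqref{eq:cap}.

It follows that $e/\sbar\le C\rho_0(t^2/T)\,a$ in every iteration. By \eqref{eq:counts},
\[
\frac1t\sum\tau\,e^T(v/\sbar)\le C\rho_0\frac tT\sum\tau v^Ta\le C\rho_0^3T .
\]
An index that was never updated has $q_i^e\le3$. For the others, \eqref{eq:cap} and \eqref{eq:inv1} give $(p_i^e)^2\ge1/(C\rho_0)$, and hence $q_i^e\le C\rho_0^{3/2}T$. There are at most $C\rho_0T$ such indices, so $e^Tq^e/t\le C\rho_0^3T$. Finally, $e^Tj\le m\mu$. Insertion in \eqref{eq:lambda} gives $\hat\lambda^Ts^0=4e^T\hat\lambda\le C\rho_0^3m\mu$. \qed

\end{document}
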